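# A Typical Complex Matrix Nearly Generates Every GMRES Convergence Curve of Length (1−ε)n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known constructions of a linear system with a prescribed GMRES convergence curve build the matrix from the curve. We show that, for most complex matrices, the curve can be prescribed approximately through the right-hand side alone. Fix $0<\epsilon<1$, put $m=\lfloor(1-\epsilon)n\rfloor$, and let $A$ be an $n$ by $n$ standard complex Gaussian matrix. With probability tending to one, the following holds for all sequences $1=f_0\ge\dots\ge f_m\ge\exp(-n^{1/2000})$ at once. Some right-hand side gives relative residual norms $(1+o(1))f_k\sqrt{1-k/n}$ at every step $k\le m$. Thus each such curve is attained within a constant factor, and with relative error $o(1)$ over the first $o(n)$ steps.

If $f_m$ is only assumed positive, the curve is attained within a factor $\exp(O(\log^7 n))$. At finitely many steps $\lfloor tn\rfloor$, with $0<t<1$ fixed, any nonincreasing values in $[0,1]$ are attained with absolute error $o(1)$ and no square root factor. The results extend to $A-zI$ for $|z|\le\beta\sqrt n$, $\beta<1$, with $n-|z|^2$ in place of $n$, and this length is asymptotically best possible. For normal matrices whose eigenvalues are separated and obey a local circular law, the square root factor is absent at every step.

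## 1 Introduction

When the GMRES algorithm [16] is applied to a linear system $Bx=b$, in exact arithmetic and with zero initial guess, the relative residual norm at step $k$ is

$$R_k(b)=\min\{\|p(B)b\|/\|b\|:\ \deg p\le k,\ p(0)=1\}.\tag{1}$$

One would like to predict these numbers from properties of $B$.

Greenbaum and Strakoš [13] showed that the eigenvalues cannot suffice, because any sequence of residuals is reproduced by a matrix with arbitrary nonzero eigenvalues. Greenbaum, Pták and Strakoš [12] then showed that every nonincreasing positive curve occurs, and Arioli, Pták and Strakoš [1] described all systems that generate it. In these results the curve is given first and the matrix is made to fit. They leave open the possibility that the matrices involved are exceptional, and that for an ordinary matrix some better property would determine the shape of the curve.

Less is known when the matrix is fixed and only $b$ varies. Zavorin, O'Leary and Elman [17] reduced complete stagnation to a nonlinear system. Beckermann and Kuijlaars [4] studied right-hand sides with strongly graded eigenvector components for the conjugate gradient method. Examples of strong dependence on $b$ are collected in [6], and restrictions on the curves of tridiagonal Toeplitz matrices are studied in [8]. For Gaussian matrices shifted so that the origin is outside the disk of eigenvalues, Chen, Greenbaum and Trogdon [9] found the limiting curve for an independent $b$, and upper bounds for all $b$. With the origin inside the disk, the experiments in [13, Section 3.1] already show that special right-hand sides can stall the iteration. We ask which other curves such a matrix can generate.

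Let $A$ have independent standard complex Gaussian entries, and put

$$B=A-zI,\qquad N=n-|z|^2,\qquad m=\lfloor(1-\epsilon)N\rfloor,\qquad h=n^{1/2000}.\tag{2}$$

Here $0<\epsilon<1$ and $0\le\beta<1$ are fixed, and $z$ is a deterministic shift with $|z|\le\beta\sqrt n$. Our main result, Theorem 3, says that with probability tending to one, for *every* sequence $1=f_0\ge\dots\ge f_m\ge e^{-h}$ there is a vector $b$ such that

$$R_k(b)=(1+O(1/h))\,f_k\,\sqrt{1-k/N},\qquad k=0,\dots,m.\tag{3}$$

For $z=0$, the square root is the curve of a right-hand side chosen in advance. Indeed, the products of $A$ with the successive Arnoldi vectors are then independent Gaussian vectors, so $R_k^2$ has mean $1-k/n$. According to (3), this usual curve can be multiplied by an arbitrary nonincreasing sequence above $e^{-h}$, with every drop at exactly the prescribed step.

Since (1) is invariant under scaling of the matrix, the probability for $z=0$ is a fraction of the volume of the Frobenius unit ball. For most matrices in this sense, therefore, even complete knowledge of the matrix leaves the shape of the curve undetermined. We know of no earlier result of this kind for random matrices.

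Throughout, we keep the notation (2), but $A$ is deterministic until section 5. Eigenvalues of $A$ are written $\lambda$, and those of $B$ are written $\mu=\lambda-z$, with unit eigenvectors $u_\mu$. The disk $|\zeta|\le\sqrt n$ is denoted $\mathbb D$. Vectors are complex, $\|\cdot\|$ is the 2-norm, and $\kappa$ is the condition number. Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on $\epsilon$ and $\beta$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. No exponent has been optimized.

In section 2 we order the eigenvalues so that consecutive ones are evenly distributed around the origin. In section 3 we generate short curves, using the equivalent Hermitian matrices of [13]. Section 4 stretches a short curve by inserting plateaus of arbitrary lengths. Section 5 applies these constructions to Gaussian matrices, and section 6 gives conclusions and open questions.

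## 2 Eigenvalues that Are Spread over a Disk

We use the following form of the local circular law (compare [5]). Integrals are with respect to area, and $\Delta$ is the Laplacian.

**Definition 1.** The spectrum of $A$ is *spread* if its $n$ eigenvalues are at mutual distance at least $1/n$, and

$$\Big|\sum_\lambda g(\lambda)-\frac1\pi\int g\Big|\le(\log n)^2\Big(1+\int|\Delta g|\Big)\tag{4}$$

for every $C^2$ function $g$ that vanishes outside $\mathbb D$ and satisfies $|\Delta g|\le n^5$.

Call an eigenvalue of $B$ *near* if $|\mu|\le3h^{60}$. Applying (4) to dilates of a fixed bump function gives two facts. Every disk of radius $h$ in $\mathbb D$ contains an eigenvalue of $A$, and there are $O(h^{120})$ near eigenvalues.

The next lemma lists eigenvalues from the outside inward. Its proof uses the rounding argument of Beck and Fiala [3], applied to dyadic boxes as in [2].

**Lemma 1.** Suppose the spectrum is spread and $1/h\le\omega\le\epsilon(1-\beta^2)/4$. There is a list $\lambda_1,\dots,\lambda_{m+1}$ of distinct eigenvalues with the following properties, where $\mu_j=\lambda_j-z$ and $E=C\omega^{-1}\log^7n$.

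(a) We have $\lambda_j\in\mathbb D$, $|\mu_j|\ge c\sqrt n$, and $\big||\lambda_j|^2-(n-j)\big|\le2\omega n$.

(b) For $k\le m+1$ and $|\zeta|\le3h^{60}$,
$$\sum_{j\le k}|\mu_j|^{-2}=-\log(1-k/N)+O(\omega),\qquad \prod_{j\le k}(1-\zeta/\mu_j)=1+O(n^{-1/4}).$$

(c) For a set $I$ of consecutive indices, let
$$U_I(\zeta)=\sum_{j\in I,\ \lambda_j\ne\zeta}\log\frac{|\lambda_j-\zeta|}{|\lambda_j-z|}.$$
Then $U_I(\zeta)\ge-E$ if $\zeta$ is an eigenvalue of $A$ in $\mathbb D$. Also $|U_I(\zeta)|\le E$ if $|\zeta|^2\le n-\max I-2\omega n$.

*Proof:* Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For integers $0\le t\le t_*=\lfloor(1-\epsilon/2)N\rfloor$, put

$$\phi_t(\lambda)=\psi\Big(\frac{n-|\lambda|^2}{\omega n}\Big)-\psi\Big(\frac{n-t-|\lambda|^2}{\omega n}\Big).$$

These radial functions take values in $[0,1]$, increase with $t$, and satisfy $\pi^{-1}\int\phi_t=t$. They are supported in the annulus $|z|^2+\epsilon N/4\le|\lambda|^2\le n$, on which $|\lambda-z|\ge c\sqrt n$.

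For each eigenvalue, set $x_{\lambda,t}=\phi_t(\lambda)-\phi_{t-1}(\lambda)$ for $1\le t\le t_*$, and $x_{\lambda,t_*+1}=1-\phi_{t_*}(\lambda)$. We round these variables to $0$ or $1$, keeping $\sum_t x_{\lambda,t}=1$. Give each variable three integer coordinates: the rank of $\operatorname{Re}\lambda$, the rank of $\operatorname{Im}\lambda$, and $t$. Each variable lies in at most $D=O(\log^3n)$ products of dyadic intervals, which we call boxes.

Suppose $F>0$ variables are fractional. Fewer than $F/2$ boxes contain more than $2D$ of them, and at most $F/2$ eigenvalues have a fractional variable. We can therefore move the fractional variables, preserving the sums for those boxes and eigenvalues, until one more becomes integral. When this process ends, every box sum has changed by at most $2D$.

Let $t(\lambda)$ be the index with $x_{\lambda,t}=1$. A quadrant times an initial range of $t$ is a union of $O(\log^3n)$ boxes. Hence the sum of $\mathbf 1_{t(\lambda)\le t}-\phi_t(\lambda)$ over any quadrant is $O(\log^6n)$. A compactly supported smooth $g$ is an integral of indicators of quadrants against $\partial_x\partial_yg$. Together with (4), this gives, whenever $|\Delta(\phi_tg)|\le n^5$,

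$$\sum_{t(\lambda)\le t}g(\lambda)=\frac1\pi\int\phi_tg+O\Big(\log^6n\int|\partial_x\partial_yg|+\log^2n\Big(1+\int|\Delta(\phi_tg)|\Big)\Big).\tag{5}$$

We multiply each test function below by a cutoff that equals one on the annulus, vanishes near $z$, and varies on the scale $\sqrt n$. We also use $|\nabla\phi_t|\le C/(\omega\sqrt n)$ and $\int|\Delta\phi_t|\le C/\omega$.

For the functions $1$, $\sqrt n/(\lambda-z)$, $n/(\lambda-z)^2$ and $n/|\lambda-z|^2$, the error in (5) is $O(E_0)$, where $E_0=\omega^{-1}\log^6n$. Their averages on a circle $|\lambda|=r>|z|$ are $1$, $0$, $0$ and $n/(r^2-|z|^2)$.

List the eigenvalues by increasing $t(\lambda)$. By the case $g=1$, the first $k$ entries differ in only $O(E_0)$ elements from the set $\{t(\lambda)\le k\}$, and $t(\lambda_j)=j+O(E_0)$. Variables that were zero have remained zero, so (a) follows. The fourth test function gives the first formula in (b). The other two give
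$$\sum_{j\le k}\mu_j^{-1}=O(E_0/\sqrt n),\qquad \sum_{j\le k}\mu_j^{-2}=O(E_0/n).$$
Expanding $\log(1-\zeta/\mu_j)$ to second order, with total remainder $O(|\zeta|^3/\sqrt n)$, completes (b).

For (c), take
$$g(\lambda)=\tfrac12\log\frac{|\lambda-\zeta|^2+n^{-4}}{|\lambda-z|^2}.$$
Here $|g|\le C\log n$, and derivatives of order $i=1,2$ are $O((|\lambda-\zeta|+n^{-2})^{-i})$. The error in (5) is thus $O(E_0\log n)$. The regularization changes each term of $U_I$ by at most $n^{-2}$, and a term with $\lambda=\zeta$ is $O(\log n)$. For $I=\{k+1,\dots,k'\}$ we obtain
$$U_I(\zeta)=\frac1\pi\int(\phi_{k'}-\phi_k)(\lambda)\,\log\frac{\max(|\lambda|,|\zeta|)}{|\lambda|}+O(E_0\log n).$$
The integral is nonnegative, and it vanishes in the second case of (c). $\square$

This ordering already gives a rough approximation to every curve.

**Theorem 1.** Suppose the spectrum of $A$ is spread, and let $Z$ be a matrix of eigenvectors. For every sequence $1=f_0\ge\dots\ge f_m>0$ there is a vector $b$ with
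$$\big|\log(R_k(b)/f_k)\big|\le\log\kappa(Z)+C\log^7n,\qquad k=0,\dots,m.$$

*Proof:* Changing to the eigenvector basis changes $R_k$ by a factor of at most $\kappa(Z)$, so we may assume $B$ is diagonal. Use Lemma 1 with $\omega=\epsilon(1-\beta^2)/4$, and put $p_k(\zeta)=\prod_{j\le k}(1-\zeta/\mu_j)$. Give $b$ the component $w_l=f_{l-1}/|p_{l-1}(\mu_l)|$ at $\mu_l$, for $l\le m+1$, and no other components.

For $l>k$, part (c) gives $w_l|p_k(\mu_l)|\le e^Ef_k$. Hence $\|p_k(B)b\|\le ne^Ef_k$.

Conversely, let $\ell_1,\dots,\ell_{k+1}$ be the Lagrange polynomials of $\mu_1,\dots,\mu_{k+1}$. Part (c) gives $|\ell_l(0)|\le e^Ew_l/f_k$. If $\deg p\le k$ and $p(0)=1$, then
$$1=\Big|\sum_l p(\mu_l)\ell_l(0)\Big|\le ne^E\|p(B)b\|/f_k.$$
The case $k=0$ bounds $\|b\|$ from both sides, and the result follows. $\square$

## 3 Equivalent Hermitian Matrices with Separated Eigenvalues

A strictly decreasing curve is generated by a Hermitian positive definite tridiagonal matrix; see [13, Section 3.2] and, for conjugate gradients, [14]. We need such a matrix with well separated eigenvalues. We find one by choosing its free parameters at random and applying the proof of Minami's estimate due to Combes, Germinet and Klein [10].

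**Lemma 2.** Let $J\le h^3$ and $1=F_0\ge\dots\ge F_{J-1}>0$. There is an unreduced symmetric tridiagonal matrix of order $J$, with eigenvalues in $[h^{30},8h^{44}]$ at mutual distance at least $h^9$, whose GMRES residual norms for the first unit vector are $(1+O(1/h))F_a$, $a=0,\dots,J-1$.

*Proof:* Replace $F_a$ by $F_a(1-h^{-4})^a$, which changes it by a factor $1+O(1/h)$. Put $x_0=1$ and $x_j=(F_j^{-2}-F_{j-1}^{-2})^{1/2}$. Then $h^{-2}/F_j\le x_j\le1/F_j$, so $x_j/x_i\le h^2$ for $j\le i$. Define
$$v_j=e_j-\frac{x_j}{x_{j+1}}e_{j+1}\quad(0\le j<J-1),\qquad v_{J-1}=e_{J-1},\qquad T=\sum_jd_jv_jv_j^T,$$
where $1\le d_j\le2$.

The matrix $T$ is unreduced tridiagonal, and $Tx$ is a multiple of $e_{J-1}$. Let $\pi_j$ be the polynomial of degree $j$ with $\pi_j(T)e_0=e_j$. The three-term recurrence gives $\pi_j(0)=x_j$. The residual norm at step $a$ is therefore $(\sum_{j\le a}x_j^2)^{-1/2}=F_a$, for any choice of the $d_j$.

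The matrix with columns $v_j$ has norm at most $2h^2$. Its inverse has entries $x_j/x_i$ for $j\le i$, and so has norm at most $h^5$. Thus $\sum v_jv_j^T\ge h^{-10}I$, and the spectrum of $T$ lies in $[h^{-10},8h^4]$.

Now choose the $d_j$ independently and uniformly. Fix an interval of length $\gamma$, let $\Pi$ be the corresponding spectral projector of $T$, and put $X=\operatorname{tr}\Pi$. Then $X\le h^{10}\sum_jv_j^T\Pi v_j$. If $G$ is a primitive of the indicator of the interval, then $v_j^T\Pi v_j$ is the derivative of $\operatorname{tr}G(T)$ with respect to $d_j$. Rank-one interlacing therefore gives
$$\int_1^2v_j^T\Pi v_j\,dd_j\le\gamma.$$
In particular, $\mathbb EX\le h^{13}\gamma$.

Let $X_j$ be the eigenvalue count after $d_j$ is replaced by an independent copy. Interlacing gives $X-1\le X_j$, and $X_j$ does not depend on $d_j$. Hence
$$\mathbb E\,X(X-1)\le h^{10}\sum_j\mathbb E\,[X_j\,v_j^T\Pi v_j]\le(h^{13}\gamma)^2.$$

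Take $\gamma=2h^{-31}$ and cover $[0,8h^4]$ by $O(h^{35})$ such intervals, overlapping by half. Two eigenvalues are within $h^{-31}$ of each other with probability $O(1/h)$. Choose $T$ for which this does not happen, and multiply it by $h^{40}$. $\square$

The separation allows us to move these eigenvalues onto eigenvalues of $B$. From now on, $\rho=h^{45}$.

**Lemma 3.** Suppose the spectrum is spread, and let $F_a$ be as in Lemma 2. There is a set $\mathcal C$ of $J$ eigenvalues of $B$, of modulus at most $\rho$ and at mutual distance at least $h^9/2$, and there are weights $w_\mu>0$, with the following property. If $\|p\|_{\mathcal C}^2=\sum_{\mu\in\mathcal C}w_\mu^2|p(\mu)|^2$, then
$$\min\{\|p\|_{\mathcal C}:\ \deg p\le a,\ p(0)=1\}=(1+O(1/h))F_a,\qquad a<J.\tag{6}$$

*Proof:* Let $\theta_i$ be the eigenvalues in Lemma 2, and let $w_i$ be the moduli of the first components of the unit eigenvectors. The squared residual norm is a ratio of Gram determinants. By the Cauchy–Binet formula (compare [11]), it equals
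$$\frac{\sum_{|S|=a+1}\prod_{i\in S}w_i^2\prod_{i<j\in S}|\theta_i-\theta_j|^2}{\sum_{|S|=a}\prod_{i\in S}w_i^2|\theta_i|^2\prod_{i<j\in S}|\theta_i-\theta_j|^2}.$$
Replace each $\theta_i$ by an eigenvalue of $B$ within distance $h$, keeping its weight. Every term is positive and changes by a factor $1+O(J^2h^{-8})=1+O(h^{-2})$. $\square$

## 4 Stretching a Short Convergence Curve

We now give $b$ very small components at larger eigenvalues. Each further step on $\mathcal C$ amplifies these components. We choose their sizes so that the iteration must remove a prescribed number of them before it can take that step.

Use the list of Lemma 1 with $\omega=1/h$, call its members $\mu_j$ *far*, and let $X_j$ be the span of $u_{\mu_1},\dots,u_{\mu_j}$. We make two assumptions about the eigenvectors.

(G1) Every spectral projector of $B$ has norm at most $n^4$.

(G2) There are numbers $\sigma_j\in[c,1]$, $0\le j\le m+1$, with $\sigma_0=1$, such that
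$$\operatorname{dist}\Big(\sum_\mu\alpha_\mu u_\mu,\ X_j\Big)=(1+O(1/h))\,\sigma_j\|\alpha\|$$
whenever the sum is over at most $2h^5$ near eigenvalues at mutual distance at least $h^9/2$.

**Lemma 4.** Suppose the spectrum is spread and (G1) and (G2) hold. Let $0=k_0<\dots<k_J=m+1$ with $J\le h^3$, and let $1=F_0\ge\dots\ge F_{J-1}>0$. There are a vector $b$ and indices $i_a=k_a+O(h^5)$ such that
$$(1-C/h)\,\sigma_{i_{a+1}}F_a\le R_k(b)\le(1+C/h)\,\sigma_{i_a}F_a,\qquad k_a\le k<k_{a+1}.$$

*Proof:* **Choice of eigenvalues.** Take $\mathcal C$ and its weights from Lemma 3. For $j=1,\dots,J$ we form a block $S_j$ of $s_j=k_j-k_{j-1}-1$ eigenvalues. Take $\min(s_j,\lfloor h^2\rfloor)$ equally spaced points on the circle $|\zeta|=h^{60}(1+j/J)$, and replace each by an eigenvalue of $B$ within distance $h$. Fill the rest of $S_j$ with the next unused far eigenvalues in the list.

Let $i_a$ be the number of far eigenvalues in the first $a$ blocks. The near eigenvalues in all blocks, together with $\mathcal C$, form a set to which (G2) applies. Put
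$$Q_a(\zeta)=\prod_{\mu\in S_1\cup\dots\cup S_a}(1-\zeta/\mu),\qquad q_j(\nu)=\prod_{\mu\in S_j,\ \mu\ne\nu}|1-\nu/\mu|.$$
Then $\deg Q_a=k_a-a$. The blocks contain at most $h^5$ near eigenvalues, so Lemma 1(b) gives
$$Q_a(\zeta)=1+O(1/h),\qquad|\zeta|\le\rho.\tag{7}$$

Let $\nu\in S_l$. Suppose first that $\nu$ is near. For $s\ge1$ exactly equally spaced points on the $j$th circle, the product defining $q_j(\nu)$ is $s$ if $j=l$. If $j\ne l$, it is $|1-(\nu/\mu)^s|\ge1/(2J)$, where $\mu$ is any of the points. Moving the points by $h$ and including the far eigenvalues changes these products by factors $1+o(1)$. Hence $q_l(\nu)\ge1/2$, and $q_j(\nu)\ge1/(4h^3)$ for all $j$.

Suppose next that $\nu$ is far. Each near eigenvalue contributes a factor of at least $2$. Thus $q_j(\nu)\ge1$ if $S_j$ has no far eigenvalue. Otherwise Lemma 1(c) gives $q_j(\nu)\ge2^{\lfloor h^2\rfloor}e^{-E}\ge e^{h^2/2}$.

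In all cases,
$$q_j(\nu)\ge\rho/|\nu|.\tag{8}$$
Define $\tau_\nu=\big(\rho/(|\nu|q_l(\nu))\big)^{1/2}$ for $\nu\in S_l$. The same estimates show that
$$\sum_{\nu\text{ near}}\tau_\nu=O(h^{-2}),\qquad\tau_\nu\text{ is negligible for far }\nu.\tag{9}$$

**Choice of weights.** For $a<J$, let
$$K_a(\nu)=\max\{|P(\nu)|:\ \deg P\le a,\ \|P\|_{\mathcal C}\le1\}.$$
Multiplication by $\zeta/\rho$ shows that $K_{a+1}(\nu)\ge(|\nu|/\rho)K_a(\nu)$. For $\nu\in S_l$ set
$$w_\nu=\frac{\tau_\nu}{K_{l-1}(\nu)\,q_1(\nu)\cdots q_{l-1}(\nu)},$$
and let $b=\sum w_\mu u_\mu$, summed over $\mathcal C$ and all the blocks. By (8) and the growth of $K_a$,
$$w_\nu|Q_a(\nu)P(\nu)|\le\tau_\nu\|P\|_{\mathcal C}\qquad(\nu\in S_l,\ \deg P\le a<l).\tag{10}$$

For $\nu\in S_l$ and $a\ge l$, we construct a polynomial that isolates $\nu$. Let $P$ attain $K_{a-1}(\nu)$, and put
$$G_{a,\nu}(\zeta)=\frac{Q_a(\zeta)}{1-\zeta/\nu}\,H(\zeta),$$
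where $H$ is the multiple of $\zeta P(\zeta)$ for which $w_\nu G_{a,\nu}(\nu)=1$. This polynomial has degree less than $k_a$. It vanishes at $0$ and at the other points of the first $a$ blocks. Again by (8),
$$\|H\|_{\mathcal C}\le\frac{\rho}{|\nu|\,K_{a-1}(\nu)\,w_\nu\,q_1(\nu)\cdots q_a(\nu)}\le\frac{\rho}{|\nu|\,\tau_\nu\,q_l(\nu)}=\tau_\nu.$$
Distinct points of the blocks satisfy $|1-\nu'/\nu|\ge n^{-2}$. Hence (7) and (10) give
$$\|G_{a,\nu}\|_{\mathcal C}\le2\tau_\nu,\qquad w_{\nu'}|G_{a,\nu}(\nu')|\le n^2\tau_\nu\tau_{\nu'}\quad(\nu'\in S_{a+1}\cup\dots\cup S_J).\tag{11}$$
In particular, if $\nu$ is far, $G_{a,\nu}(B)b$ differs negligibly from $u_\nu$.

**Upper bound at step $k_a$.** Let $P$ attain the minimum in (6). By (7), (9) and (10), the coefficients of $Q_a(B)P(B)b$ at near eigenvalues have norm $(1+O(1/h))F_a$. Its other coefficients are negligible multiples of $F_a$. For $a=0$ this shows that $\|b\|=1+O(1/h)$.

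Let $\sum\gamma_\nu u_\nu$ be the orthogonal projection of this vector onto $X_{i_a}$. By (G1), $|\gamma_\nu|\le2n^4F_a$. The polynomial
$$p=Q_aP-\sum_\nu\gamma_\nu G_{a,\nu}$$
has degree at most $k_a$ and value one at the origin. By (11) and (G2), $\|p(B)b\|\le(1+C/h)\sigma_{i_a}F_a$.

**Lower bound at step $k_{a+1}-1$.** Let $\deg p<k_{a+1}$ and $p(0)=1$. Put $r=p(B)b$ and $\alpha_\mu=w_\mu p(\mu)$, so that $|\alpha_\mu|\le n^4\|r\|$. Interpolation on the first $a+1$ blocks gives
$$p=Q_{a+1}P+\sum_{\nu\in S_1\cup\dots\cup S_{a+1}}\alpha_\nu G_{a+1,\nu},\qquad\deg P\le a,\quad P(0)=1.\tag{12}$$
Let $\alpha'$ be the vector of coefficients at near eigenvalues, including $\mathcal C$. Taking norms on $\mathcal C$ and using (7), (9) and (11), we find
$$\|P\|_{\mathcal C}\le(1+C/h)\|\alpha'\|+\delta\|r\|,\tag{13}$$
where $\delta$ is negligible.

Now evaluate (12) at a far eigenvalue $\nu'$ of a later block. By (10), (11) and (13), $\alpha_{\nu'}$ is a negligible multiple of $\|r\|$. All other far components of $r$ lie in $X_{i_{a+1}}$. Hence (G2) gives
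$$\|r\|\ge(1-C/h)\,\sigma_{i_{a+1}}\|\alpha'\|.$$
Combining this with (13) and (6) gives the lower bound. The intermediate steps follow because $R_k$ is nonincreasing. $\square$

**Definition 2.** A sequence $1=f_0\ge\dots\ge f_m>0$ is *admissible* if $f_m\ge e^{-h}$, or if it takes at most $h^2$ distinct values.

Rounding to powers of $e^{-1/h}$ shows that an admissible sequence is within a factor $1+O(1/h)$ of one with at most $h^2+2$ values.

**Theorem 2.** Let $A$ be normal with spread spectrum. For every admissible sequence there is a vector $b$ with
$$R_k(b)=(1+O(1/h))f_k,\qquad k=0,\dots,m.$$

*Proof:* Conditions (G1) and (G2) hold with $\sigma_j=1$. Apply Lemma 4 to the rounded sequence. $\square$

## 5 Convergence Curves of Gaussian Matrices

In this section $A$ has independent complex Gaussian entries with mean zero and $\mathbb E|a_{ij}|^2=1$. "With high probability" means with probability tending to one as $n\to\infty$. It is classical that $\|A\|\le3\sqrt n$ with high probability. We also use the following facts, due to Ginibre and Dyson; see [15, Chapters 4 and 6].

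- The eigenvalues have joint density
$$\Big(\pi^n\prod_{j\le n}j!\Big)^{-1}e^{-\sum|\lambda_i|^2}\prod_{i<j}|\lambda_i-\lambda_j|^2.\tag{14}$$
- Their one-point intensity is at most $1/\pi$, and their two-point intensity is at most the product of the one-point intensities.
- Given the eigenvalues, and any ordering that depends only on them, the entries above the diagonal of the corresponding Schur form may be taken to be independent standard complex Gaussians.

### 5.1 Eigenvalues and Eigenvectors

Let $\chi$ be the characteristic polynomial of $A$, and put $e_d(x)=\sum_{k\le d}x^k/k!$. For a polynomial $g=\sum g_k\zeta^k$ of degree at most $d$, define $\|g\|_*^2=\sum k!\,|g_k|^2$. Then
$$|g(\zeta)|\le\|g\|_*\,e_d(|\zeta|^2)^{1/2},\qquad\|(\zeta-\lambda)g\|_*\ge\|g\|_*.\tag{15}$$
The first inequality is Cauchy–Schwarz. The second follows from the identity $\|(\zeta-\lambda)g\|_*^2=\|g'-\bar\lambda g\|_*^2+\|g\|_*^2$.

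**Lemma 5.** With high probability the spectrum of $A$ is spread, (G1) holds, and
$$\|\chi\|_*\le n\sqrt{n!},\qquad|\chi(z)|\ge\frac{\sqrt{n!}\,e^{|z|^2/2}}{3n^4}.\tag{16}$$

*Proof:* By the intensity bounds, with high probability the eigenvalues are at distance at least $1/n$ from each other and from $z$.

Distinct monomials in the expansion of $\chi$ are orthogonal random variables. The coefficient of $\zeta^k$ thus has second moment $n!/k!$, and $\mathbb E\|\chi\|_*^2=(n+1)\,n!$. This gives the first bound in (16).

In (14), the factors involving differences with a given eigenvalue $\lambda$ multiply to $|\chi'(\lambda)|^2$. Hence
$$\mathbb E\sum_{|\lambda|\le3\sqrt n}\frac{e^{|\lambda|^2}}{|\chi'(\lambda)|^2}=\frac{9n^2}{n!}.$$
With high probability, then, every eigenvalue satisfies
$$|\chi'(\lambda)|\ge n^{-2}\sqrt{n!}\,e^{|\lambda|^2/2}.\tag{17}$$

Each entry of $\operatorname{adj}(\zeta I-A)$ is, up to sign, a derivative of $\chi$ with respect to an entry of $A$. Its squared $*$-norm therefore has mean at most $(n+1)\,n!$. With high probability the sum of these squared norms is at most $n^4\,n!$. The spectral projector at $\lambda$ is $\operatorname{adj}(\lambda I-A)/\chi'(\lambda)$, so (15) and (17) give (G1).

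For $\zeta\in\mathbb D$, partial fractions give
$$\frac{e_{n-1}(|\zeta|^2)}{\chi(\zeta)}=\sum_\lambda\frac{e_{n-1}(\lambda\bar\zeta)}{(\zeta-\lambda)\chi'(\lambda)}.$$
Here $e_{n-1}(|\zeta|^2)\ge e^{|\zeta|^2}/3$ and $|e_{n-1}(\lambda\bar\zeta)|\le e^{(|\lambda|^2+|\zeta|^2)/2}$. Put $v(\zeta)=\log|\chi(\zeta)|-|\zeta|^2/2-\log\sqrt{n!}$. By (15) and (17),
$$\log\min_\lambda|\zeta-\lambda|-\log(3n^3)\le v(\zeta)\le\log n.$$
This proves the second bound in (16).

Finally, the difference in (4) equals $(2\pi)^{-1}\int v\,\Delta g$. Outside the disks of radius $n^{-4}$ about the eigenvalues we have $|v|\le C\log n$. The integral of $|v|$ over those disks is at most $n^{-6}$. This proves (4). $\square$

The eigenvectors are far from orthogonal. However, projecting out the far eigenvectors shrinks all combinations of near ones by almost the same factor. The proof uses a matrix form of the Schur recursion of Chalker and Mehlig [7].

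**Lemma 6.** With high probability, (G2) holds with $\sigma_j=\sqrt{1-j/N}$.

*Proof:* Condition on a spread spectrum, and choose the list of Lemma 1 as a function of it.

Placing two eigenvalues first in the Schur form shows that $|u_\mu^*u_\nu|\le|\xi|/|\mu-\nu|$, with $\xi$ standard Gaussian. So with high probability $|u_\mu^*u_\nu|\le\log n/|\mu-\nu|$ for all pairs. The Gram matrix of any set allowed in (G2) is then $I+O(1/h)$. It remains to compare $\operatorname{dist}(x,X_j)$ with $\|x\|$ for $x$ in the span of the near eigenvectors.

Order the Schur form with the $d=O(h^{120})$ near eigenvalues first, followed by $\mu_1,\mu_2,\dots$. Write its leading block of order $d+j$ as
$$\begin{pmatrix}T&W_j\\0&T_j\end{pmatrix}.$$
Since $\mathbb E\|T\|_F^2=O(h^{240})$, we may condition on $T$ and assume $\|T\|_F\le n^{1/10}$.

Let $Y_j$ solve $TY_j-Y_jT_j=W_j$. In these coordinates $X_j$ is the kernel of $(I\ \ Y_j)$, so
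$$\operatorname{dist}(x,X_j)^2=x^*M_j^{-1}x,\qquad M_j=I+Y_jY_j^*.$$
The matrix $Y_j$ is obtained from $Y_{j-1}$ by appending the column
$$y_j=(T-\mu_jI)^{-1}(g+Y_{j-1}g'),$$
where $g$ and $g'$ are new standard Gaussian vectors. Given the past, $g+Y_{j-1}g'$ has covariance $M_{j-1}$.

Put $t_j=\prod_{i\le j}(1+|\mu_i|^{-2})^{-1}$ and $D_j=t_jM_j-I$. Then $t_j\ge c$, $D_0=0$, and
$$D_j-D_{j-1}=t_j\big(y_jy_j^*-|\mu_j|^{-2}M_{j-1}\big).$$
Stop this process when $\|D_j\|_F$ first exceeds one. Before then $\|M_{j-1}\|\le C$. The conditional mean of the increment has Frobenius norm $O(\|T\|_F\,n^{-3/2})$, and its conditional second moment is $O(d^2/n^2)$.

Summing the means and applying Doob's inequality to the remainder gives $\max_j\|D_j\|_F\le n^{-1/4}$ with high probability. Finally, $t_j=(1+O(1/h))(1-j/N)$ by Lemma 1(b). $\square$

### 5.2 Curves Prescribed at Every Step

**Theorem 3.** Let $A$ be a standard complex Gaussian matrix, and let $B$, $N$, $m$ and $h$ be as in (2), with $|z|\le\beta\sqrt n$. With high probability, both of the following hold.

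(a) For every admissible sequence there is a vector $b$ such that
$$R_k(b)=(1+O(1/h))\,f_k\,\sqrt{1-k/N},\qquad k=0,\dots,m.$$

(b) For every sequence $1=f_0\ge\dots\ge f_m>0$ there is a vector $b$ such that
$$\big|\log(R_k(b)/f_k)\big|\le C\log^7n,\qquad k=0,\dots,m.$$

*Proof:* Work on the events of Lemmas 5 and 6, which do not depend on the sequence.

For (a), round the sequence as before. Choose the $k_a$ to include the indices at which it drops and all multiples of $\lfloor n/h\rfloor$ up to $m$. Then $J\le h^3$, and Lemma 4 applies. For $k_a\le k<k_{a+1}$, both $i_a$ and $i_{a+1}$ equal $k+O(n/h)$. Hence both $\sigma_{i_a}$ and $\sigma_{i_{a+1}}$ equal $(1+O(1/h))\sqrt{1-k/N}$.

For (b), condition (G1) gives $\kappa(Z)\le n^5$ when the columns of $Z$ have norm one. Apply Theorem 1. $\square$

Since $\sqrt\epsilon\le\sqrt{1-k/N}\le1$, every admissible curve is attained within a constant factor. It is attained with relative error $o(1)$ over the first $o(n)$ steps.

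Suppose that $f_0=1$, $f_m\ge e^{-h}$, and
$$f_k^2\le\Big(1-\frac1{N-k+1}\Big)f_{k-1}^2,\qquad k=1,\dots,m.\tag{18}$$
Applying (a) to $f_k/\sqrt{1-k/N}$ shows that $f$ itself is then attained with relative error $O(1/h)$ at all $m$ steps.

### 5.3 Slowly Decreasing Curves

Curves that decrease more slowly than (18) allows also occur. We show this with a different construction, which controls the curve at finitely many points. In this subsection polynomials are evaluated at $A$ and normalized by $p(z)=1$.

**Theorem 4.** Fix $0<t_1<\dots<t_J<1$ and $0<\eta<1$. With high probability, for every $1\ge F_1\ge\dots\ge F_J\ge0$ there is a vector $b$ such that
$$|R_{\lfloor t_aN\rfloor}(b)-F_a|\le\eta,\qquad a=1,\dots,J.$$

*Proof:* Constants may now depend on the $t_a$ and $\eta$. Put $t_0=0$, $t_{J+1}=(1+t_J)/2$ and $k_a=\lfloor t_aN\rfloor$. Use Lemma 1 with $\epsilon=1-t_{J+1}$ and a sufficiently small constant $\omega$, so that $E=O(\log^7n)$.

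For $a=1,\dots,J+1$, let $I_a$ consist of the $\lambda_j$ with $k_{a-1}+5\omega n<j\le k_a-5\omega n$. Take $s=\lfloor h^2\rfloor$ equally spaced points $v$ on the circle $|v|^2=n-k_a$, and give them the Poisson weights
$$\pi_v=\frac{|v|^2-|z|^2}{s\,|v-z|^2}.$$
Replace each point by an eigenvalue within distance $h$, and call the resulting set $V_a$.

Let $\mathcal D_a(x)$ be the disk $|\zeta|^2\le n-k_a+x\omega n$. The sets $I_1,\dots,I_a$ avoid the interior of $\mathcal D_a(3)$. The point $z$, and all $I_j$ and $V_j$ with $j>a$, lie in $\mathcal D_a(-3)$.

Let $T$ be the leading Schur block for the order $I_1,V_1,\dots,I_{J+1},V_{J+1}$. With $F_0=1$ and $F_{J+1}=0$, put
$$\alpha_a^2=(1-\eta^2/4)(F_{a-1}^2-F_a^2)+\frac{\eta^2}{4(J+1)}.$$
Give $b$ the *Schur* coordinates $\alpha_a\sqrt{\pi_v}$ on $V_a$, and zero elsewhere. Then perturb it by at most $2n^{-7}$, within this invariant subspace, so that all its eigenvector coefficients there have modulus at least $n^{-8}$. We have $\|b\|=1+o(1)$. It suffices to prove that
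$$R_{k_a}(b)^2=\sum_{j>a}\alpha_j^2+o(1),\qquad a=1,\dots,J.\tag{19}$$

**Upper bound.** Let $O$ be the union of the $I_j$ and $V_j$ with $j\le a$, and put $Q(\zeta)=\prod_{\lambda\in O}(\lambda-\zeta)/(\lambda-z)$. By Lemma 1(c), the functions $Q$, $1/Q$ and the Lagrange polynomials $\ell_\lambda$ of $O$ are bounded by $e^{Cs\log n}$ on $\mathcal D_a(-1)$. Here each point of the $V_j$ contributes $O(\log n)$ to the exponent.

Let $P$ be the Taylor polynomial of $1/Q$ at zero of degree $L'=\lfloor h^3\rfloor$. For any $|\gamma_\lambda|\le2n^{12}$, the polynomial
$$p(\zeta)=Q(\zeta)P(\zeta)+\sum_{\lambda\in O}\gamma_\lambda\,\ell_\lambda(\zeta)\,(\zeta/\lambda)^{L'}$$
has degree at most $k_a$, takes the values $\gamma_\lambda$ on $O$, and differs negligibly from one on $\mathcal D_a(-3)$.

By (G1), we can choose the $\gamma_\lambda$ so that $p(A)b$ differs negligibly from the component of $b$ orthogonal to the eigenvectors of $O$. Dividing by $p(z)$ gives the upper bound in (19).

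**Lower bound.** We prove it at step $k_{a-1}$, for $a\le J+1$. Let $\deg p\le k_{a-1}$, $p(z)=1$ and $\|p(A)b\|\le2$. Then $|p|\le2n^{12}$ on $I_1\cup\dots\cup I_a$, which has more than $k_{a-1}$ points. Interpolation and Lemma 1(c) give $|p|\le e^{CE}$ on $\mathcal D_a(2)$.

So, with negligible error on $\mathcal D_a(1)$, we can replace $p$ by its Taylor polynomial $\tilde p$ of degree $L=\lfloor h\rfloor$. Let $T'$ be the trailing block of $T$ beginning with $V_a$. By (G1), $p(T')-\tilde p(T')$ is negligible.

Let $U$ be the maximum of $|\tilde p|$ on $\mathcal D_a(0)$, and let $\Gamma$ be the boundary of this disk dilated by $1+1/L$. Then $|\tilde p|\le eU$ on $\Gamma$. Expanding the resolvent over increasing paths, whose contributions are orthogonal, gives
$$\mathbb E\,\big|(\zeta I-T')^{-1}_{il}\big|^2=|\zeta-T'_{ii}|^{-2}\,|\zeta-T'_{ll}|^{-2}\prod_{i<j<l}\big(1+|\zeta-T'_{jj}|^{-2}\big),\qquad i<l.$$
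The circle $\Gamma$ is at distance at least $c\sqrt n/h$ from $V_a$, and at least $c\sqrt n$ from the other eigenvalues of $T'$. On $\Gamma$ the right side is therefore $O(h^4/n^2)$.

Sum the integrals of $|(\zeta I-T')^{-1}_{il}|$ over $\Gamma$ for all pairs $i<l$ of coordinates belonging to the $V_j$. By Markov's inequality, the sum is at most $n^{-1/4}$ with high probability. This event does not depend on $p$ or on the $F_j$.

Now retain only these coordinates of $p(A)b$. Cauchy's formula bounds the off-diagonal contribution by $O(n^{-1/4}U)$. The same bound covers the perturbation of $b$, by (G1), and the displacement of the points $v$, by Bernstein's inequality. Thus
$$\|p(A)b\|\ge\Theta-O(n^{-1/4}U)-o(1),\qquad\Theta^2=\sum_{j\ge a}\alpha_j^2\sum_{v\text{ on circle }j}\pi_v|\tilde p(v)|^2.$$

Since $\pi_v\ge c/s$ and $\alpha_a\ge c$, the discrete Parseval identity gives $U\le C\sqrt L\,\Theta$. The Fourier coefficients of the Poisson kernels decay geometrically. Hence, on each circle, $\sum\pi_v$ differs negligibly from one, and $\sum\pi_v\tilde p(v)$ differs from $\tilde p(z)$ by a negligible multiple of $U$. The Cauchy–Schwarz inequality now gives $\Theta^2\ge\sum_{j\ge a}\alpha_j^2-o(1)$, which proves (19). $\square$

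### 5.4 The Length of the Curve Cannot Be Increased

Shortly after step $N$, the iteration has converged for every right-hand side.

**Theorem 5.** With high probability, $R_k(b)\le e^{-cn}$ for all $b\ne0$ and all $k\ge(1+\epsilon)N$.

*Proof:* We may assume $k<n$. Put $d=n-1-k$, so that $d\le|z|^2-\epsilon N$. Consider the vectors $(c_\lambda)$ such that $\sum c_\lambda p(\lambda)=p(z)$ for all $p$ of degree at most $k$. They form an affine space of dimension $d$.

Let $\ell_\lambda$ be the Lagrange polynomials of the whole spectrum. The vectors $c_\lambda=\ell_\lambda(z)g(\lambda)$, with $\deg g\le d$ and $g(z)=1$, lie in this space and exhaust it by dimension. Interpolation gives
$$g(\zeta)=\sum_\lambda c_\lambda\,\frac{z-\lambda}{\chi(z)}\,\frac{\chi(\zeta)}{\zeta-\lambda}.$$
By (15) and (16),
$$1=|g(z)|\le12\,n^6\big(e^{-|z|^2}e_d(|z|^2)\big)^{1/2}\sum_\lambda|c_\lambda|.$$
The quantity in parentheses is a Poisson lower tail, and is at most $\exp(-\epsilon^2N^2/(2n))$. Hence $\sum|c_\lambda|\ge e^{cn}$ throughout the affine space.

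By the duality of $\ell^1$ and $\ell^\infty$, some $p$ of degree at most $k$ has $p(z)=1$ and $\max_\lambda|p(\lambda)|\le e^{-cn}$. By (G1), $\|p(A)\|\le n^5e^{-cn}$. Decreasing $c$ completes the proof. $\square$

## 6 Conclusions and Open Questions

We have shown that, in an approximate sense, arbitrary GMRES behavior does not require a specially constructed matrix. With high probability, one complex Gaussian matrix generates all admissible curves of length $(1-\epsilon)N$ within a constant factor. It generates with vanishing relative error those that satisfy (18) and stay above $e^{-h}$. Nonnormality is not the cause, since a normal matrix with the same eigenvalues generates every admissible curve with vanishing relative error.

The results are asymptotic and assume exact arithmetic. The right-hand sides of section 4 have very strongly graded eigenvector components. We make no claim that such vectors, or Gaussian matrices, are typical of applications.

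Several questions remain. Theorem 4 shows that the square root in (3) is not an upper envelope. We have not, however, removed it while keeping control of every individual step. We also do not know whether the curves can be attained exactly, or whether relative error $o(1)$ is possible without the admissibility condition. Finally, Theorems 1 and 2 and Lemma 4 are deterministic, so extending Theorem 3 to other ensembles requires analogues of Lemmas 5 and 6. Real right-hand sides would require, in addition, a construction that respects complex conjugation.

## References

[1] M. Arioli, V. Pták, and Z. Strakoš, "Krylov Sequences of Maximal Length and Convergence of GMRES," BIT 38 (1998), pp. 636–643.

[2] J. Beck, "Balanced Two-Colorings of Finite Sets in the Square I," Combinatorica 1 (1981), pp. 327–335.

[3] J. Beck and T. Fiala, "'Integer-Making' Theorems," Discrete Appl. Math. 3 (1981), pp. 1–8.

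[4] B. Beckermann and A. B. J. Kuijlaars, "Superlinear CG Convergence for Special Right-Hand Sides," Electron. Trans. Numer. Anal. 14 (2002), pp. 1–19.

[5] P. Bourgade, H.-T. Yau, and J. Yin, "Local Circular Law for Random Matrices," Probab. Theory Related Fields 159 (2014), pp. 545–595.

[6] E. Carson, J. Liesen, and Z. Strakoš, "Towards Understanding CG and GMRES through Examples," arXiv:2211.00953.

[7] J. T. Chalker and B. Mehlig, "Eigenvector Statistics in Non-Hermitian Random Matrix Ensembles," Phys. Rev. Lett. 81 (1998), pp. 3367–3370.

[8] F. Chen and K. M. Soodhalter, "Constraints on Admissible Behavior of GMRES Applied to Tridiagonal Toeplitz Systems," arXiv:2609.24751.

[9] T. Chen, A. Greenbaum, and T. Trogdon, "GMRES, Pseudospectra, and Crouzeix's Conjecture for Shifted and Scaled Ginibre Matrices," arXiv:2303.02042.

[10] J.-M. Combes, F. Germinet, and A. Klein, "Generalized Eigenvalue-Counting Estimates for the Anderson Model," J. Stat. Phys. 135 (2009), pp. 201–216.

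[11] J. Duintjer Tebbens, G. Meurant, H. Sadok, and Z. Strakoš, "On Investigating GMRES Convergence Using Unitary Matrices," Lin. Alg. Appl. 450 (2014), pp. 83–107.

[12] A. Greenbaum, V. Pták, and Z. Strakoš, "Any Nonincreasing Convergence Curve Is Possible for GMRES," SIAM J. Matrix Anal. Appl. 17 (1996), pp. 465–469.

[13] A. Greenbaum and Z. Strakoš, "Matrices that Generate the Same Krylov Residual Spaces," in *Recent Advances in Iterative Methods*, IMA Vol. Math. Appl. 60, Springer, New York, 1994, pp. 95–118.

[14] M. R. Hestenes and E. Stiefel, "Methods of Conjugate Gradients for Solving Linear Systems," J. Res. Nat. Bur. Standards 49 (1952), pp. 409–436.

[15] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*, Amer. Math. Soc., Providence, 2009.

[16] Y. Saad and M. H. Schultz, "GMRES: A Generalized Minimal Residual Algorithm for Solving Nonsymmetric Linear Systems," SIAM J. Sci. Stat. Comput. 7 (1986), pp. 856–869.

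[17] I. Zavorin, D. P. O'Leary, and H. Elman, "Complete Stagnation of GMRES," Lin. Alg. Appl. 367 (2003), pp. 165–183.
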